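\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\LP}{{\rm LP}}
\newcommand{\link}{\operatorname{link}}
\newcommand{\lock}{\operatorname{lock}}
\newcommand{\win}{\operatorname{win}}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Efficient cross-device verification of states that are hard to learn and to clone}
\author{Claude}
\date{Autonomous unpublished manuscript}

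\begin{abstract}
We construct a class of efficiently preparable real $n$-qubit states for which distributed inner product estimation is efficient although learning is not. If Alice holds one copy of an unknown state $\rho$ from the class, a single classical message lets Bob estimate $\tr(\rho\sigma)$ to error $\epsilon$, in polynomial time, from $O(1/\epsilon^2)$ copies of an arbitrary state $\sigma$. Assuming subexponentially secure post-quantum indistinguishability obfuscation and pseudorandom generators, it takes time $2^{n^{\Omega(1)}}$ to learn these states from copies, or even to produce one additional copy. Denzler, Varona, Guaita and Carrasco gave a verifiable class beyond the reach of two particular learning methods, but their states have since become learnable in polynomial time. Our separation holds against every efficient learner. We also improve their quantitative statements without any assumption. Every state in our class has half-system entanglement $n/2-o(n)$ and is nearly orthogonal to all states prepared with $2n$ T gates. Preparation errors of size $\tau$ contribute $\tau^2/2$ to the estimation error rather than $O(\tau)$, which is optimal up to a constant. The states can also be certified with single-qubit Pauli measurements.
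\end{abstract}
\maketitle

\section{Introduction}
Two laboratories that exchange only classical messages may want to know whether their devices prepare the same quantum state. The task of estimating $\tr(\rho\sigma)$ by local operations and classical communication (LOCC) is called cross-device verification, or distributed inner product estimation (DIPE)~\cite{El20,ALL22}. For general $n$-qubit states it takes $\Omega(2^{n/2})$ copies~\cite{ALL22}, so an efficient protocol must exploit structure. The obvious approach is for Alice to learn a classical description from which her state can be rebuilt, and to send it to Bob. Can verification be efficient when this ``learn and share'' strategy is not?

Denzler, Varona, Guaita and Carrasco~\cite{DVGC25} raised this question and gave evidence for a positive answer. They showed that the Pauli sampling protocol of Ref.~\cite{Hin25} is efficient on the class CW of real Clifford rotations of the $W$ state. They also proved that CW contains states with extensive entanglement, and that its members are at constant distance from all states prepared with at most $n/4$ T gates. This excludes two learning methods, but it does not exclude others. In fact, every state in CW has stabilizer extent at most $n$, and states of extent $\xi$ can now be learned to error $\epsilon$ in time ${\rm poly}(n,\xi,1/\epsilon)$~\cite{AD26,ADGG26}. Learning and sharing is therefore efficient on CW, and on the sparse superpositions proposed in Ref.~\cite{DVGC25} as generalizations.

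In this work we separate verification from all efficient learning algorithms. Our states consist of a \emph{core} with pseudorandom phases and a \emph{tag} from which a classical program can be read. The program implements the exact projector onto the state, so Bob can estimate the overlap with whatever his device prepares. Under a cryptographic assumption, the program and polynomially many copies together do not suffice to produce one more copy. Thus the parties can compare their states without enabling anyone to reconstruct them, which is the form of confidentiality anticipated in Ref.~\cite{DVGC25}.

The closest constructions come from quantum money. Subspace states admit a public rank-one test~\cite{AC12,Zha19}, but $O(n)$ copies suffice to learn them. Pseudorandom states~\cite{JLS18} are unclonable from many copies, but they inherit the DIPE lower bound for Haar-random states. Mosca and Stebila~\cite{MS10} obtained both properties by postulating a quantum oracle for the test. Recently, Ananth and Goldin~\cite{AG25} and \c{C}akan \emph{et al.}~\cite{CGKNY25} constructed publicly verifiable quantum coins without oracles. Their coins are superpositions of ordinary banknotes, and the verifier accepts each banknote separately, so acceptance does not measure fidelity with the coin. We need a rank-one test with a classical description together with security for any polynomial number of identical copies. To our knowledge this combination is new. Our proof borrows Zhandry's idea of undetectably enlarging the set accepted by an obfuscated test~\cite{Zha19}.

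The hardness result is conditional, and post-quantum obfuscation is a strong assumption. Some assumption is needed with present techniques, because any efficiently preparable class of pure states can be learned by classical shadows~\cite{HKP20} followed by a search in polynomial space. Our statements on efficiency, entanglement, doping and robustness are unconditional.

\section{The tag-and-project algorithm and its complexity}
We write $\psi=\proj\psi$, take logarithms in base two, and denote the Schatten 1-norm by $\|\cdot\|_{\rm tr}$. The uniform superposition on any register is $\ket+$, and $H$ is the Hadamard transform on that register.

The algorithm has two steps, listed in Appendix~\ref{app:alg}. Alice measures her state in the computational basis and sends Bob a string $p$ computed from the outcome. Bob performs a two-outcome measurement specified by $p$ on each of his copies and reports the frequency of acceptance. We require the following guarantee.

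\begin{defi}[Efficient verification]\label{def:eff}
A class of $n$-qubit states is efficiently verifiable if there is an LOCC protocol with the following property. For every $\rho$ in the class, every $n$-qubit state $\sigma$ and all $\epsilon,\delta>0$, it uses $N_1$ copies of $\rho$ and $N_2$ copies of $\sigma$, runs in time ${\rm poly}(n,1/\epsilon,\delta)$, and outputs $Y$ with
\[
\mathbb P\big\{|Y-\tr(\rho\sigma)|>\epsilon\big\}<{\rm e}^{-\delta}.
\]
\end{defi}

This is stronger than the guarantee in Ref.~\cite{DVGC25}, where both states belong to the class or are close to it. The difference matters for a separation. If both states are promised to be in the class, one can attach serial numbers to any hard-to-learn states and compare the numbers, without testing the hard part at all. Definition~\ref{def:eff} rules this out.

\begin{defi}[Learners and cloners]\label{def:learn}
Let $\psi$ be drawn from an ensemble of pure states with classical labels $p$. An $M$-copy learner consists of a quantum circuit that maps $p$ and $\psi^{\otimes M}$ to a classical string, and a quantum circuit that maps this string to a state $\hat\rho$. Its fidelity is $\E\tr(\psi\hat\rho)$. An $M$-copy cloner is a quantum circuit that maps $p$ and $\psi^{\otimes M}$ to a state $\hat\rho$ on $M+1$ registers. Its fidelity is $\E\tr(\psi^{\otimes(M+1)}\hat\rho)$.
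\end{defi}

The learner may output a matrix product state, a circuit, or any other description from which the state can be prepared. Circuits may be non-uniform, and their size includes their input wires. Our lower bounds rest on a pseudorandom generator and an indistinguishability obfuscator for classical circuits~\cite{Bar01,Garg13}, both subexponentially secure.

\begin{assumption}\label{ass}
There are a constant $\gamma\in(0,1)$, a length-doubling polynomial-time function $G$, and a randomized polynomial-time algorithm $\cO$ that always maps a classical circuit to one computing the same function, such that the following holds for all large $\kappa$. No quantum circuit of size $2^{\kappa^\gamma}$ has advantage greater than $2^{-\kappa^\gamma}$ in distinguishing
\begin{enumerate}
\item[(a)] $G(u)$, for uniform $u\in\{0,1\}^\kappa$, from a uniform string;
\item[(b)] $\cO(C)$ from $\cO(C')$, for any circuits $C,C'$ of size $\kappa$ that compute the same function.
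\end{enumerate}
\end{assumption}

For the unconditional statements, (a) and (b) are not needed, and $\cO$ may even be the identity.

\section{The $\LP$ family of states}
We now define the class $\LP$ of \emph{locked phase states}. Let $\lambda$ be an integer and let $r=2^a$ satisfy $2\le r\le\lambda^{\gamma/2}$. The core has $m=a+r\lambda$ qubits. They hold a clock $c\in\F_2^a$ and a string $x=(x_c)_{c\in\F_2^a}$ made of $r$ blocks $x_c\in\F_2^\lambda$. We write $x_{-c}$ for the list of blocks other than $x_c$. A \emph{key function} $K$ assigns to each pair $(c,b)\in\F_2^a\times\F_2^{(r-1)\lambda}$ a password $z_K(c,b)\in\F_2^\lambda$ and a bit $g_K(c,b)$. It defines the state
\begin{equation}\label{eq:core}
\ket{\Phi_K}=2^{-m/2}\sum_{c,x}(-1)^{\phi_K(c,x)}\ket{c,x},\qquad
\phi_K(c,x)=z_K(c,x_{-c})\cdot x_c+g_K(c,x_{-c}).
\end{equation}
The public program computes phase differences between clock values and recognizes passwords:
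\begin{equation}\label{eq:program}
\link_K(c,x)=\phi_K(c,x)+\phi_K(0,x),\qquad
\lock_K(c,b,w)=[\,w=z_K(c,b)\,].
\end{equation}
Here brackets denote the truth value. Given a circuit for $K$, let $V[K]$ be a circuit that evaluates either function according to a selector bit.

As key functions we use the Goldreich--Goldwasser--Micali functions $F_k$ built from $G$~\cite{GGM86}, with seed length $\kappa=\lceil m^{2/\gamma}\rceil$, input length $m-\lambda$, and output truncated to $\lambda+1$ bits. Let $\cO_2$ pad a circuit to a fixed size ${\rm poly}(\lambda)$, specified in Appendix~\ref{app:obf}, and then apply $\cO$. We encode its outputs as strings of a fixed length.

Given $n$, set $\lambda=\lfloor n^\beta\rfloor$. The constant $\beta>0$ is chosen so that $m$ and the output length of $\cO_2$ are at most $\sqrt n$ for large $n$. Put $\nu=\beta\gamma/3$ and fix any public sequence of powers of two $r=r(n)$ with
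\[
\log n\le r\le n^\nu .
\]
Let $\ell$ be the largest odd integer with $2\ell+m\le n$, so that $\ell\ge n/2-\sqrt n$. Identify $\F_2^\ell$ with the field $\F_{2^\ell}$ through a fixed polynomial basis. A string $p$, padded to $\ell$ bits, defines the tag
\begin{equation}\label{eq:tag}
\ket{\Theta_p}=2^{-\ell/2}\sum_{u\in\F_{2^\ell}}\ket{u}\ket{u^3+p}=U_p\ket+\ket0,\qquad U_p\ket{u,y}=\ket{u,y+u^3+p}.
\end{equation}
The two tag registers occupy the first and the last $\ell$ qubits. At most three qubits belong to neither register nor to the core. We set them to $\ket0$, test them whenever the relation $y=u^3+p$ is tested, and omit them from the notation.

\begin{defi}\label{def:LP}
The class $\LP(n)$ consists of the states
\[
\ket\psi=\ket{\Theta_p}\otimes\ket{\Phi_{F_k}},
\]
where $k\in\{0,1\}^\kappa$ and $p$ is a possible output of $\cO_2(V[F_k])$. Choosing $k$ and the coins of $\cO_2$ uniformly makes $\LP(n)$ an ensemble with labels $p$.
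\end{defi}

These states are real, and Eqs.~\eqref{eq:core} and~\eqref{eq:tag} show how to prepare them exactly in polynomial time from $k$ and $p$. Our main result is the following.

\begin{thm}\label{thm:main}
For all large $n$, the class $\LP(n)$ has the following properties.
\begin{enumerate}
\item[(i)] It is efficiently verifiable with $N_1=1$, $N_2=\lceil(\delta+1)/(2\epsilon^2)\rceil$ and one message of at most $\sqrt n$ bits.
\item[(ii)] Every member has half-system R\'enyi entropy $S_2\ge n/2-\sqrt n$.
\item[(iii)] Every member has fidelity $2^{-\Omega(n)}$ with every state prepared by Clifford gates and at most $2n$ T gates.
\item[(iv)] Under Assumption~\ref{ass}, every $M$-copy cloner of size $2^{O(r)}$ has fidelity at most $4(M+1)^22^{-r}$, and every $M$-copy learner of size $2^{O(r)}$ has fidelity at most $16(M+1)^22^{-r}$.
\end{enumerate}
\end{thm}

In (iv), the threshold on $n$ depends on the constant in $2^{O(r)}$. Any $r=\omega(\log n)$ defeats all polynomial-time learners. With $r=\Theta(n^\nu)$, even learners of size $2^{r/4}=2^{n^{\Omega(1)}}$ achieve fidelity only $O(2^{-r/2})$. We prove the four parts in order, beginning with efficiency.

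\begin{prop}\label{prop:eff}
Given the label $p$ of $\psi\in\LP(n)$, one can implement in polynomial time a test whose accepting Kraus operator is exactly $\proj\psi$. Consequently, Theorem~\ref{thm:main}(i) holds.
\end{prop}

\begin{proof}
Put $K=F_k$ and $D_c=\sum_x(-1)^{\phi_K(c,x)}\proj x$. Let $\Pi_c$ project block $c$ onto $\ket+$. Evaluating $\link_K$ coherently implements the involutions
\[
L_c=D_cD_0,\qquad L=\sum_c\proj c\otimes L_c .
\]
When the other blocks hold $b$, the operator $D_c$ maps the state $\ket+$ of block $c$ to $\pm H\ket{z_K(c,b)}$. Hence
\begin{equation}\label{eq:Q}
Q_c:=D_c\Pi_cD_c=\sum_b\proj b\otimes H\proj{z_K(c,b)}H .
\end{equation}
To measure this projector, apply $H$ to block $c$, compute $\lock_K$ into a fresh qubit, uncompute the workspace, measure that qubit, and apply $H$ again.

The projectors $L_cQ_cL_c=D_0\Pi_cD_0$ commute, and their product is $D_0\proj+D_0$. Since $\ket{\Phi_K}=L(\ket+\otimes D_0\ket+)$, we obtain
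\begin{equation}\label{eq:proj}
\proj{\Phi_K}=L\Big(\proj+\otimes\prod_cL_cQ_cL_c\Big)L .
\end{equation}
The right-hand side is implemented by $r+1$ projective measurements between two applications of $L$, accepting if all of them accept. It uses only the program $p$. The tag is tested by measuring $U_p(\proj+\otimes\proj0)U_p$.

Measuring the tag of one copy in the computational basis gives Alice a pair $(u,y)$ with $y+u^3=p$. Bob's test then accepts any $\sigma$ with probability $\tr(\psi\sigma)$. By Hoeffding's inequality, the failure probability is at most $2{\rm e}^{-2N_2\epsilon^2}<{\rm e}^{-\delta}$.
\end{proof}

In particular, two members of $\LP(n)$ are equal if their labels agree and orthogonal otherwise. We next bound entanglement and doping.

\begin{prop}\label{prop:ent}
For every $\psi\in\LP(n)$, all R\'enyi entropies of the first $\lfloor n/2\rfloor$ qubits are at least $\ell$.
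\end{prop}

\begin{proof}
As $\ell$ is odd, $\gcd(3,2^\ell-1)=1$ and cubing permutes $\F_{2^\ell}$. The tag is therefore maximally entangled, with one register on each side of the cut. The reduced state is the tensor product of $2^{-\ell}I$ and a density matrix, so its eigenvalues are at most $2^{-\ell}$.
\end{proof}

\begin{prop}\label{prop:dop}
If $\psi\in\LP(n)$ and $\rho'$ is prepared by Clifford gates and $t$ T gates, then $\tr(\psi\rho')\le3\cdot2^{0.23t-\ell}$.
\end{prop}

\begin{proof}
Let $\Gamma=\{(u,u^3+p)\}$. For $e\ne0$, the equation $u^3+(u+e)^3=y$ is quadratic in $u$. Each nonzero vector is therefore the difference of at most two ordered pairs from $\Gamma$. If an affine subspace $\mathcal V$ contains $N$ points of $\Gamma$, it follows that $N(N-1)\le2|\mathcal V|$, so $N^2\le3|\mathcal V|$.

A stabilizer state has amplitudes of equal modulus on an affine subspace $\mathcal V$. Its fidelity with $\Theta_p$ is thus at most $N^2/(2^\ell|\mathcal V|)\le3\cdot2^{-\ell}$. Marginals of stabilizer states are mixtures of stabilizer states, so $\|(\bra{\Theta_p}\otimes I)\ket S\|^2\le3\cdot2^{-\ell}$ for every stabilizer state $\ket S$ of the whole system.

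Finally, ${\rm e}^{-i\pi Z/8}=(I+{\rm e}^{-i\pi Z/4})/(2\cos\frac\pi8)$. As in Ref.~\cite{Bra19}, this expands the doped state into stabilizer states with coefficients of total modulus at most $(\cos\frac\pi8)^{-t}$. The triangle inequality and $(\cos\frac\pi8)^{-2}<2^{0.23}$ complete the proof.
\end{proof}

This proves parts (ii) and (iii). Both proofs use only the tag, which is easy to learn, so entanglement and doping alone do not imply hardness. The hardness comes from the core. The idea is to let every lock accept a second password, which differs from the first by a secret vector $s$. No efficient party notices the change. The modified program, however, is consistent with a whole family of cores that contains a random phase state of dimension $2^r$.

\begin{prop}\label{prop:clone}
Under Assumption~\ref{ass}, every $M$-copy cloner for $\LP(n)$ of size $2^{O(r)}$ has fidelity at most $3(M+1)^22^{-r}+2^{-\omega(r)}$.
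\end{prop}

\begin{proof}
Call a circuit \emph{feasible} if it has size $2^{O(r)}$, and write $\simeq$ for equality up to $2^{-\omega(r)}$. Polynomial-size circuits are feasible because $r\ge\log n$. Input tags can be prepared from $p$, and discarding output tags cannot decrease the fidelity. It therefore suffices to consider a feasible circuit $\mathcal A$ that receives $p$ and $M$ cores and tries to output $M+1$ cores.

For a circuit $E:\F_2^\lambda\to\{0,1\}$, let $V[K,E]$ be the circuit $V[K]$ with its lock replaced by
\[
[\,w=z_K(c,b)\,]\ \vee\ E\big(w+z_K(c,b)\big).
\]
Let $E_\emptyset$ be the zero function and $E_s(u)=[u=s]$. For circuits $K,E,K'$, consider the following experiment. Sample $p$ from $\cO_2(V[K,E])$, run $\mathcal A$ on $p$ and $\Phi_{K'}^{\otimes M}$, and measure the projector $\Phi_{K'}^{\otimes(M+1)}$ on the output. Denote its acceptance probability by $\win(K,E,K')$.

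Given the three circuits, this experiment is feasible, since $K'$ provides a unitary that prepares $\ket{\Phi_{K'}}$. The security of $\cO_2$ (see Appendix~\ref{app:obf}) therefore gives
\begin{equation}\label{eq:equiv}
|\win(K,E,K')-\win(\tilde K,\tilde E,\tilde K')|\le2^{-m^2}
\quad\text{if } V[K,E]\equiv V[\tilde K,\tilde E]\text{ and }K'\equiv\tilde K',
\end{equation}
where $\equiv$ means equality of the computed functions. Up to this error, the fidelity of $\mathcal A$ is $\E\win(F_k,E_\emptyset,F_k)$. The next two steps also use an inner obfuscator $\cO_1$, defined in Appendix~\ref{app:obf}.

\emph{Step 1: adding a second password.} Let $s\in\F_2^\lambda$ be uniform and independent of $k$. By Eq.~\eqref{eq:equiv}, we may replace $E_\emptyset$ by $\cO_1(E_\emptyset)$. By Lemma~\ref{lem:point}, we may replace the latter by $\cO_1(E_s)$, because $s$ is used nowhere else in the experiment. Applying Eq.~\eqref{eq:equiv} again gives
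\[
\E\win(F_k,E_\emptyset,F_k)\simeq\E\win(F_k,E_s,F_k).
\]

\emph{Step 2: shifting the key function.} Take an independent seed $k'$. For $j\in\F_2^r$, let $f(j)$ be the first bit of $F_{k'}(j,0,\ldots,0)$. Put $J(x)=(s\cdot x_c)_c\in\F_2^r$. Once $c$ and $x_{-c}$ are fixed, $f(J(x))$ depends only on the bit $s\cdot x_c$, and every Boolean function of one bit is affine. Hence
\[
f(J(x))=\alpha_1(c,x_{-c})\,(s\cdot x_c)+\alpha_0(c,x_{-c}),
\]
where the bits $\alpha_0,\alpha_1$ are computed with two evaluations of $f$. Define the key function $\Delta(c,b)=(\alpha_1(c,b)s,\alpha_0(c,b))$. For every $K$ and every clock value $c$,
\begin{equation}\label{eq:shift}
\phi_{K+\Delta}(c,x)=\phi_K(c,x)+f(J(x)).
\end{equation}
Fix $s$ and $k'$. By Eq.~\eqref{eq:equiv}, we may replace both occurrences of $F_k$ by a single sample of $\cO_1(F_k)$. The experiment then depends on $k$ only through this sample, and Lemma~\ref{lem:shift} lets us replace it by $\cO_1(F_k+\Delta)$. Using Eq.~\eqref{eq:equiv} once more and averaging, we get
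\[
\E\win(F_k,E_s,F_k)\simeq\E\win(F_k+\Delta,E_s,F_k+\Delta).
\]

\emph{Step 3: removing the shift from the program.} The extra term in Eq.~\eqref{eq:shift} does not depend on $c$, so it cancels in the link function. The modified lock accepts exactly the set $\{z_K(c,b),z_K(c,b)+s\}$, which is unchanged when $\alpha_1(c,b)s$ is added to the password. Thus $V[F_k+\Delta,E_s]\equiv V[F_k,E_s]$, and Eq.~\eqref{eq:equiv} gives
\[
\E\win(F_k+\Delta,E_s,F_k+\Delta)\simeq\E\win(F_k,E_s,F_k+\Delta).
\]

\emph{Step 4: reducing to a random phase state.} Now $f$ appears only in the third circuit, which is not obfuscated. The experiment is feasible given the $2^r$-bit table of $f$. By Lemma~\ref{lem:table}, we may replace this table by a uniformly random one at a cost of $2^{-\omega(r)}$. We may also discard the event $s=0$, of probability $2^{-\lambda}=2^{-\omega(r)}$.

Fix $k$, $s\neq0$ and $p$, all of which are independent of $f$. The fibers of $J$ have equal size, so
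\[
W\ket j=2^{(r-m)/2}\sum_c\sum_{x:\,J(x)=j}(-1)^{\phi_{F_k}(c,x)}\ket{c,x}
\]
defines an isometry that does not depend on $f$. By Eq.~\eqref{eq:shift},
\[
\ket{\Phi_{F_k+\Delta}}=W\ket{\chi_f},\qquad\ket{\chi_f}=2^{-r/2}\sum_j(-1)^{f(j)}\ket j .
\]
Apply $W$ to each input of $\mathcal A$, and apply to each output a channel that inverts $W$ on its image. This gives a cloning channel for $\chi_f$ whose average fidelity is at least the acceptance probability of the experiment. Lemma~\ref{lem:phase} in Appendix~\ref{app:phase} bounds it by $3(M+1)^22^{-r}$.
\end{proof}

The same proof is unconditional relative to a classical oracle. Suppose that $K$ is uniformly random and that $V[K]$ is accessible through $Q$ quantum queries. Step 1 costs $O(Q2^{-\lambda/2})$ by the search lower bound~\cite{BBBV97}, and Steps 2 and 3 are exact with a uniformly random $f$. Hence even a computationally unbounded cloner of the core has fidelity at most $3(M+1)^22^{-r}+O((Q+1)2^{-\lambda/2})$.

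It remains to pass from cloning to learning. The public projector lets us do so even for learners of very small fidelity.

\begin{prop}\label{prop:learn}
Under Assumption~\ref{ass}, every $M$-copy learner for $\LP(n)$ of size $2^{O(r)}$ has fidelity at most $16(M+1)^22^{-r}$ for large $n$.
\end{prop}

\begin{proof}
Suppose that the fidelity is $\eta>16(M+1)^22^{-r}$ for infinitely many $n$. With probability at least $\eta/2$ over the state and the learned string, the reconstruction satisfies $\tr(\psi\hat\rho)\ge\eta/2$. Run the reconstruction $\lceil4(M+1)/\eta\rceil$ times on this string, and apply the test of Proposition~\ref{prop:eff} to each output. Every accepted output is exactly $\psi$. For such a string, the expected number of trials needed for $M+1$ acceptances is at most $2(M+1)/\eta$. By Markov's inequality we obtain them with probability at least $1/2$. This is a cloner of size $2^{O(r)}$ with fidelity at least $\eta/4>4(M+1)^22^{-r}$, contradicting Proposition~\ref{prop:clone}.
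\end{proof}

Propositions~\ref{prop:eff}--\ref{prop:learn} prove Theorem~\ref{thm:main}. Parts (i)--(iii) give stronger counterparts of the three propositions of Ref.~\cite{DVGC25}. The number of copies no longer grows with $n$, and Bob's state need not be real, pure or close to the class. The entanglement is nearly maximal for every member. The doping threshold rises from $n/4$ to $2n$, with exponentially small fidelity in place of constant distance. Part (iv) extends the exclusion of two learning methods to all efficient ones. Its case $M=0$ shows that an eavesdropper cannot efficiently reconstruct the state from Alice's message.

\section{Robustness}
Definition~\ref{def:eff} already allows arbitrary noise on Bob's side. When Alice's state is also noisy, she recovers $p$ by a majority vote. If both states are within $\tau$ of the class, running the protocol in both directions cancels the error to first order. For comparison, the error bound in Ref.~\cite{DVGC25} is $29\tau$.

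\begin{prop}\label{prop:robust}
Let $0<\tau\le1/2$ and $0<\epsilon\le1$, and suppose that $\|\rho'-\rho\|_{\rm tr}\le\tau$ for some $\rho\in\LP(n)$. Using $O((1+\delta)/\epsilon^2)$ copies and polynomial time, and with failure probability below ${\rm e}^{-\delta}$, the parties can estimate $\tr(\rho'\sigma')$
\begin{enumerate}
\item[(a)] to error $\epsilon+\tau/2$, for arbitrary $\sigma'$;
\item[(b)] to error $\epsilon+\tau^2/2$, if $\|\sigma'-\sigma\|_{\rm tr}\le\tau$ for some $\sigma\in\LP(n)$.
\end{enumerate}
Under the promise in (b), any LOCC protocol that achieves error $\tau^2/10$ with probability $3/4$ needs $\Omega(2^{n/2})$ copies.
\end{prop}

\begin{proof}
Each tag measurement on $\rho'$ returns the label of $\rho$ with probability at least $1-\tau/2\ge3/4$, so $O(1+\delta)$ copies determine it with the required confidence. Bob then estimates $\tr(\rho\sigma')$, which is within $\tau/2$ of $\tr(\rho'\sigma')$. This proves (a).

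For (b), the parties exchange labels. They obtain $\tr(\rho\sigma)\in\{0,1\}$ by comparing them, and estimate $\tr(\rho\sigma')$ and $\tr(\rho'\sigma)$ to error $\epsilon/2$. We have
\begin{equation}\label{eq:second}
\tr(\rho'\sigma')=\tr(\rho\sigma')+\tr(\rho'\sigma)-\tr(\rho\sigma)+\tr[(\rho'-\rho)(\sigma'-\sigma)].
\end{equation}
The traceless Hermitian operator $\rho'-\rho$ has operator norm at most $\tau/2$, so the last term has modulus at most $\tau^2/2$.

For the lower bound, fix $\rho\in\LP(n)$ and let $\varphi,\varphi'$ be Haar-random pure states orthogonal to $\rho$, either equal or independent. Deciding between these cases with probability $2/3$ by LOCC takes $\Omega(\sqrt{2^n-1})$ copies~\cite{ALL22}. From their copies, the parties can locally prepare
\[
\rho'=(1-\tau/2)\rho+(\tau/2)\varphi,\qquad\sigma'=(1-\tau/2)\rho+(\tau/2)\varphi'.
\]
These states satisfy the promise, and their overlap is $(1-\tau/2)^2+(\tau^2/4)\tr(\varphi\varphi')$. In the independent case $\tr(\varphi\varphi')<1/5$ with probability $1-o(1)$, so an estimate with error $\tau^2/10$ decides between the two cases.
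\end{proof}

Applying Eq.~\eqref{eq:second} to two equal states also gives the purities, which are at least $1/2$. In case (b), the normalized overlap considered in Ref.~\cite{DVGC25} is therefore obtained to error $O(\epsilon+\tau^2)$ as well.

\section{Required measurement resources}
In the basic protocol Alice measures only in the computational basis, while Bob evaluates $p$ coherently. If Bob only wants to certify that the overlap is close to one, he can instead measure his qubits one at a time and run $p$ on a classical computer. We prove the following in Appendix~\ref{app:pauli}.

\begin{prop}\label{prop:pauli}
Given the label $p$ of $\psi\in\LP(n)$, there is a polynomial-time test on one copy of $\sigma$, using only single-qubit Pauli measurements with one round of feed-forward, whose rejection probability $q$ satisfies
\[
q\le1-\tr(\psi\sigma)\le(8r\log r)\,q
\]
for every state $\sigma$.
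\end{prop}

Thus $\lceil(8r\log r)\delta/\epsilon\rceil$ repetitions always accept $\psi$, and they reject any state of infidelity at least $\epsilon$ except with probability ${\rm e}^{-\delta}$. For $r=\Theta(\log^2n)$, this number of copies is polylogarithmic in $n$, whereas under Assumption~\ref{ass} learning takes time $n^{\Omega(\log n)}$.

\section{Conclusions}
Under Assumption~\ref{ass}, efficient cross-device verification does not imply efficient learning, even when the verification must be correct for every state of the second device. A short classical message can specify the exact projector onto a state while leaving it infeasible to produce a new copy, even for someone who already holds many.

The construction has two limitations besides its assumption. Obfuscation makes it far too costly for near-term experiments, unlike the protocol of Ref.~\cite{DVGC25}. Also, the closeness of Alice's state to $\LP$ is a promise. She can measure her fidelity with the state named by a valid label, but she cannot check that a label is valid, since Step 1 of the proof of Proposition~\ref{prop:clone} produces invalid programs that are indistinguishable from valid ones. It remains open whether the separation can be obtained without obfuscation, or for a class whose membership can be tested efficiently.

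\appendix

\section{The tag-and-project algorithm}\label{app:alg}
The input consists of $N_1$ copies of Alice's state and $N_2$ copies of Bob's state.
\begin{enumerate}
\item Alice measures the tag of each copy in the computational basis and computes $y+u^3$ from the outcome $(u,y)$. She sends Bob the most frequent value $p$, without its padding.
\item On each copy, Bob measures the projector $U_p(\proj+\otimes\proj0)U_p$ on the tag and applies the test of Eq.~\eqref{eq:proj} to the core.
\item Bob returns the fraction $Y$ of copies that pass both tests.
\end{enumerate}

\section{On obfuscated key functions}\label{app:obf}
Let $S_1\ge\kappa$ be a polynomial bound in $\lambda$ on the sizes of $E_\emptyset$, $E_s$, $F_k$, $F_k+\Delta$ and the auxiliary circuits obfuscated in Lemmas~\ref{lem:point} and~\ref{lem:shift}. None of these contains an obfuscated circuit. The obfuscator $\cO_1$ pads its input to size $S_1$ and applies $\cO$. Let $S_2\ge\kappa$ be a polynomial bound on the sizes of $V[K]$ and $V[K,E]$ when $K$ and $E$ are inputs or outputs of $\cO_1$. The obfuscator $\cO_2$ pads to size $S_2$ and applies $\cO$.

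Since $\kappa^\gamma\ge m^2$ and $m\ge r$, a feasible distinguisher has advantage at most $2^{-m^2}$ against either obfuscator, and against $G$ with seed length $\kappa$. Against $G$ with seed length $\lambda$, its advantage is at most $2^{-\lambda^\gamma}\le2^{-r^2}$. The bounds for the obfuscators extend by averaging to randomly chosen pairs of equivalent circuits.

We use the standard puncturing property of $F_k$~\cite{BW13,SW14}. For any input $\theta$, one can efficiently compute from $k$ a punctured key $k\{\theta\}$ that evaluates $F_k$ at every input except $\theta$. Given this key, a feasible circuit distinguishes $F_k(\theta)$ from uniform with advantage at most $m2^{-m^2}$. Indeed, the punctured key consists of the siblings of the path to $\theta$ in the Goldreich--Goldwasser--Micali tree, and one applies the security of $G$ once per level.

The first lemma is a known type of consequence of obfuscation. It combines the extraction argument of Ref.~\cite{BCP14} with isolation by hashing~\cite{VV86}; see also Ref.~\cite{BPW16}. We include the proof for our parameters.

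\begin{lemma}\label{lem:point}
For uniform secret $s\in\F_2^\lambda$, a feasible circuit distinguishes $\cO_1(E_s)$ from $\cO_1(E_\emptyset)$ with advantage $2^{-\omega(r)}$.
\end{lemma}

\begin{proof}
Suppose that a feasible circuit $\mathcal D$ has advantage at least $\eta=2^{-O(r)}$ for infinitely many $n$. Let $\pi_s$ and $\pi_\emptyset$ be its acceptance probabilities. Flipping its output if necessary, we have $\E_s\pi_s\ge\pi_\emptyset+\eta$. Call $s$ good if $\pi_s\ge\pi_\emptyset+\eta/2$. At least a fraction $\eta/2$ of all $s$ are good.

We use $\mathcal D$ to invert $G$ on $\lambda$-bit seeds. Given the image $y$ of a uniform seed, choose $d\in\{1,\ldots,\lambda+1\}$ and an affine map $h:\F_2^\lambda\to\F_2^d$ uniformly. For $i=1,\ldots,\lambda$, form the circuit
\[
B_i(u)=[\,G(u)=y,\ h(u)=0,\ u_i=1\,].
\]
Estimate the acceptance probabilities of $\mathcal D$ on $\cO_1(B_i)$ and on $\cO_1(E_\emptyset)$, using $O(\lambda/\eta^2)$ independent runs for each. With probability at least $1/2$, all estimates are accurate to $\eta/16$. Output the string whose $i$th bit is one exactly when the estimate for $B_i$ exceeds that for $E_\emptyset$ by more than $\eta/4$.

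Suppose that the equations $G(u)=y$ and $h(u)=0$ have a unique solution $s$, and that $s$ is good. Then $B_i\equiv E_s$ if $s_i=1$, and $B_i\equiv E_\emptyset$ otherwise. Since $2^{-m^2}=o(\eta)$, the security of $\cO_1$ implies that accurate estimates give the output $s$.

Now fix $s$ and let $N=|G^{-1}(G(s))|$. We have $y=G(s)$ with probability $N2^{-\lambda}$, and $2N\le2^d<4N$ with probability $1/(\lambda+1)$. Given these events, pairwise independence shows that $s$ is the unique solution with probability at least $2^{-d}(1-N2^{-d})\ge1/(8N)$. These events are disjoint for different $s$. Summing over good $s$, we invert $G$ with probability at least $\eta/(32(\lambda+1))$.

A uniform $2\lambda$-bit string has a preimage with probability at most $2^{-\lambda}$. We have thus built a feasible distinguisher for $G$ with advantage $2^{-O(r)}>2^{-r^2}$, a contradiction.
\end{proof}

The next proof is an input-by-input use of punctured programs~\cite{SW14}, as in Ref.~\cite{CLTV15}.

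\begin{lemma}\label{lem:shift}
Fix $s$ and $k'$, and hence $\Delta$. For uniform $k$, a feasible circuit, which may depend on $s$ and $k'$, distinguishes $\cO_1(F_k)$ from $\cO_1(F_k+\Delta)$ with advantage $O(m2^{m-m^2})$.
\end{lemma}

\begin{proof}
Identify the inputs with the integers $0\le u<2^{m-\lambda}$, and define
\[
C_\theta(u)=F_k(u)+[u<\theta]\,\Delta(u),\qquad0\le\theta\le2^{m-\lambda}.
\]
The first of these circuits computes $F_k$ and the last computes $F_k+\Delta$. For $\theta<2^{m-\lambda}$, let $C_{\theta,y}$ output the stored value $y$ on input $\theta$, and evaluate $C_\theta$ on all other inputs using only the punctured key $k\{\theta\}$. Then
\[
C_\theta\equiv C_{\theta,F_k(\theta)},\qquad C_{\theta+1}\equiv C_{\theta,F_k(\theta)+\Delta(\theta)}.
\]
In both circuits on the right, the puncturing property lets us replace $F_k(\theta)$ by an independent uniform string. The two resulting circuits have the same distribution. Hence $\cO_1(C_\theta)$ and $\cO_1(C_{\theta+1})$ are distinguished with advantage at most $(2+2m)2^{-m^2}$. Sum over $\theta$, and apply the security of $\cO_1$ at the two ends.
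\end{proof}

\begin{lemma}\label{lem:table}
For uniform $k'$, a feasible circuit distinguishes the values of $F_{k'}$ at $2^r$ fixed distinct inputs from independent uniform values with advantage at most $m2^{r-m^2}$.
\end{lemma}

\begin{proof}
Replace the values by uniform ones, one at a time. When the value at $\theta$ is replaced, the remaining true values can be computed from $k'\{\theta\}$, so the step costs at most $m2^{-m^2}$.
\end{proof}

\section{Cloning random phase states}\label{app:phase}
A bound of the following form can be deduced from the closeness of random phase states to Haar-random states~\cite{BS19} and the optimal cloning bound~\cite{Wer98}. We give a direct proof.

\begin{lemma}\label{lem:phase}
For uniformly random $f:\F_2^r\to\F_2$, every $M\ge0$ and every channel $\Lambda$,
\[
\E_f\tr\big[\chi_f^{\otimes(M+1)}\Lambda(\chi_f^{\otimes M})\big]\le3(M+1)^22^{-r}.
\]
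\end{lemma}

\begin{proof}
Associate with each tuple in $(\F_2^r)^M$ the set $S$ of entries that occur an odd number of times. Let $\mu_M$ be the distribution of $S$ for a uniform tuple. Let $\ket{M,S}$ be the normalized uniform superposition of the tuples with set $S$, or zero if there are none. Writing $f(S)=\sum_{j\in S}f(j)$, we have
\[
\ket{\chi_f}^{\otimes M}=\sum_{|S|\le M}(-1)^{f(S)}\sqrt{\mu_M(S)}\,\ket{M,S}.
\]
Let $U$ be a Stinespring isometry of $\Lambda$ and put $v_{S,S'}=(\bra{M+1,S'}\otimes I)U\ket{M,S}$. Then $\sum_{S'}\|v_{S,S'}\|^2\le1$ for each $S$. Let $\triangle$ denote symmetric difference. By orthogonality of the characters $f\mapsto(-1)^{f(\Sigma)}$ and the Cauchy--Schwarz inequality, the average fidelity equals
\begin{align*}
&\sum_\Sigma\Big\|\sum_{|S|\le M}\sqrt{\mu_M(S)\mu_{M+1}(S\triangle\Sigma)}\;v_{S,S\triangle\Sigma}\Big\|^2\\
&\qquad\le\sum_\Sigma\Big(\sum_{|S|\le M}\mu_{M+1}(S\triangle\Sigma)\Big)\Big(\sum_S\mu_M(S)\|v_{S,S\triangle\Sigma}\|^2\Big)
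\le\max_\Sigma\ \mathbb P_{S'\sim\mu_{M+1}}\big\{|S'\triangle\Sigma|\le M\big\}.
\end{align*}
The last probability vanishes if $|\Sigma|>2M+1$. Otherwise, the event requires the random $(M+1)$-tuple to have a repeated entry or an entry in $\Sigma$. Its probability is then at most
\[
\Big[\tbinom{M+1}2+(M+1)(2M+1)\Big]2^{-r}\le3(M+1)^22^{-r}.\qedhere
\]
\end{proof}

\section{Certification with single-qubit measurements}\label{app:pauli}
We prove Proposition~\ref{prop:pauli}. Bob chooses uniformly among the four tests below. The third is a conditional single-qubit check of the kind used in Ref.~\cite{HPS24}, and the gap estimate follows the analysis of clock Hamiltonians~\cite{KSV02}. Put $K=F_k$ and $D=\sum_c\proj c\otimes D_c$, and define the projectors
\begin{align*}
P_1&=U_p(I\otimes\proj0)U_p,& P_2&=U_p(\proj+\otimes I)U_p,\\
A&=D(\proj+\otimes I)D,& B&=D\Big(\sum_c\proj c\otimes\Pi_c\Big)D.
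\end{align*}
\begin{enumerate}
\item Measure the tag in the $Z$ basis, and accept if $y=u^3+p$. The rejection operator is $R_1=I-P_1$.

\item Measure the second tag register in the $X$ basis, obtaining $v$. Choose $e\in\F_2^\ell$ uniformly, measure on the first register the observable
\[
\ket u\mapsto(-1)^{v\cdot(u^3+(u+e)^3)}\ket{u+e},
\]
and accept the outcome $+1$. This operator is a unitary involution, and its exponent is affine in $u$ over $\F_2$. It is therefore a signed Pauli string and can be measured qubit by qubit. The outcome is distributed as that of the observable $U_p(X^e\otimes I)U_p$. Averaging over $e$ gives $R_2=(I-P_2)/2$.

\item Choose one of the $a$ clock qubits uniformly, say qubit $i$. Measure it in the $X$ basis and the rest of the core in the $Z$ basis. Let $c,c'$ be the two clock values compatible with the $Z$ outcomes. Accept if the $X$ outcome equals $(-1)^{\link_K(c,x)+\link_K(c',x)}$. This tests the observable $DX_iD$, so
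\[
R_3=\frac1a\sum_{i=1}^aD\,\frac{I-X_i}2\,D\ge\frac{I-A}a .
\]

\item Measure the clock in the $Z$ basis, obtaining $c$. Measure block $c$ in the $X$ basis and the other blocks in the $Z$ basis, obtaining $w$ and $b$. Accept if $\lock_K(c,b,w)=1$. By Eq.~\eqref{eq:Q}, $R_4=I-B$.
\end{enumerate}

The projectors $P_1$ and $P_2$ commute and have product $\Theta_p$, so $R_1+R_2\ge(I-\Theta_p)/2$. Both $A$ and $B$ fix $\ket{\Phi_K}$, and
\[
ABA=D\Big(\proj+\otimes\frac1r\sum_c\Pi_c\Big)D .
\]
On the orthogonal complement of $\ket{\Phi_K}$, this operator has norm at most $1-1/r$. On that subspace, the standard inequality $\|A+B\|\le1+\|BA\|$ for projectors gives $\|A+B\|\le1+\sqrt{1-1/r}\le2-1/(2r)$. Hence $R_3+R_4\ge(I-\Phi_K)/(2ar)$.

Since $(I-\Theta_p)\otimes I+I\otimes(I-\Phi_K)\ge I-\psi$, the average rejection operator $R=\frac14\sum_iR_i$ satisfies $R\ge(I-\psi)/(8ar)$. Finally, $0\le R\le I$ and $R\ket\psi=0$ imply $R\le I-\psi$. Taking the trace against $\sigma$ and recalling that $a=\log r$ proves the proposition.

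\end{document}
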